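# EXACT ARCHIVE SIZES FOR AUDITING UNDER PROXY-SCORE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many labeled baseline episodes does it take to measure the effect of optimizing a proxy score? For Lipschitz targets and exponential-power tilts with optimization KL $d$, the known answer is $e^{d+o(d)}$. We determine this minimax archive size up to a factor $1+o(1)$, for both noiseless and Bernoulli labels. The formulas are explicit and hold for every log-concave optimized score law over a regular baseline. They show that the correction to $d$ changes order at the Gaussian tail, and that label noise costs a factor quadratic in the tilt strength. For Bernoulli labels we also obtain the exact constant for an arbitrary optimized law on a metric space. This general formula holds for all shifts if and only if small baseline sets have neighborhoods of much larger mass. Under a logarithmic Sobolev inequality its error is dimension-free. For finite prompt mixtures, an upper quantile of the per-prompt KL sets the cost.

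## 1 INTRODUCTION

Optimizing a model against a judge or reward model moves its outputs toward scores that the baseline model rarely attains. An auditor who holds only labeled baseline outputs must then estimate the change in a target, such as correctness, from the far tail of the archive. We ask: *exactly how large must that archive be?*

Anonymous (2026) formalized this question and answered it on the logarithmic scale. Their main theorem considers the baseline density proportional to $e^{-s^\alpha/\alpha}$ on $[0,\infty)$, its exponential tilt, and an $L$-Lipschitz target curve. For sufficiently small fixed error $\epsilon$ and failure probability $\delta<1/4$, it gives $\log n^*=d+o(d)$. The undetermined factor $e^{o(d)}$ hides all dependence on accuracy, confidence, smoothness, and label noise.

We determine this factor. Let $P$ and $Q$ be the baseline and optimized score laws, and define the *audit frontier* $x$ by
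$$\mathbb E_Q\min\{\tfrac12,\,L(S-x)_+\}=\epsilon .$$
As the tilt strength $t$ grows,
$$n^*_{\rm noiseless}\sim\frac{\log(1/(2\delta))}{P(S>x)},\qquad 
n^*_{\rm Bernoulli}\sim\frac{z_\delta^2\,t^2}{8L^2\,P(S>x)},$$
where $z_\delta$ is the upper $\delta$-quantile of the standard normal law and $\sim$ means that the ratio tends to one.

**Contributions.**

1. **An exact passive law (§4.1).** We prove both equivalents for all $\epsilon,\delta\in(0,1/2)$, in a form that covers every log-concave $Q$, including best-of-$N$ selection. For exponential-power tilts we identify the second term of $\log n^*$.
2. **A law for arbitrary shifts (§4.2).** With Bernoulli labels, one convex program gives the exact asymptotic archive size for any $Q$ on a separable metric space. We characterize the baselines for which this is true and give a finite-sample error bound.
3. **A law for prompt mixtures (§4.3).** The exponent is the upper $2\epsilon$-quantile of the per-prompt KL, which can be far from the mean KL.

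## 2 Related Work

**Auditing and coverage.** The problem, the no-hit bound, and the use of Lipschitz ramps as hard targets are taken from Anonymous (2026). Earlier no-hit arguments appear in off-policy evaluation (Li et al., 2015). Chatterjee & Diaconis (2018) locate the log sample size of importance sampling to within the fluctuations of the log likelihood ratio. Fitas (2026) determines the minimax error of best-of-$N$ audits up to universal constants, without smoothness assumptions. These results do not give a leading constant for the archive size.

**Linear functionals and optimal recovery.** Our Bernoulli analysis builds on the modulus-of-continuity method of Donoho & Liu (1991) and Donoho (1994). In particular, weighting observations by the hardest perturbation is Donoho's construction for Gaussian noise. Juditsky & Nemirovski (2009) treat non-Gaussian convex models and obtain optimality within a confidence-dependent factor.

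Armstrong & Kolesár (2021) apply the Gaussian theory to treatment effects with Lipschitz outcomes and limited overlap, conditionally on the design. They observe that a one-sided critical value appears when bias dominates, and they use a Lindeberg condition to obtain coverage under non-normal errors. We use both ideas. What we add is a proof that a single moment ratio controls bias dominance and the normal approximation in both the upper and lower bounds. We also identify the exact geometric condition for the resulting formula and evaluate the modulus.

**Smoothness without overlap.** Khan et al. (2023) study partial identification under smoothness. Mou et al. (2023) obtain instance-dependent risks up to constants for kernel classes. Gaïffas (2005) gives pointwise regression rates under degenerate designs. In our regime a constant-factor bound on the error does not determine even the order of the archive size. By Corollary 1, changing $\epsilon$ by a constant factor changes $n^*$ by a factor superpolynomial in $d$.

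## 3 Passive Auditing: A Perturbation View

**Score laws and audit target.** The score $S$ takes values in a separable metric space $\Omega$. It may be a vector and may include the prompt. The laws $P$ and $Q$ are known. The unknown target curve $f(s)=\mathbb E[Y\mid S=s]$ is common to both policies and belongs to the class $\mathcal F_L$ of $L$-Lipschitz functions from $\Omega$ to $[0,1]$. The auditor estimates
$$\Delta(f)=\mathbb E_Qf-\mathbb E_Pf .$$

**Audit resources.** The archive consists of $n$ iid pairs $(S_i,Y_i)$ with $S_i\sim P$. In the noiseless experiment $\mathsf N$, $Y_i=f(S_i)$. In the Bernoulli experiment $\mathsf B$, $Y_i$ is Bernoulli with mean $f(S_i)$. For either experiment $\mathsf E$, let $n^*_{\mathsf E}$ be the least $n$ for which some possibly randomized estimator $T$ satisfies
$$\sup_{f\in\mathcal F_L}\mathbb P_f\big(|T-\Delta(f)|>\epsilon\big)\le\delta .$$
Throughout, $L\in(0,\infty)$ and $\epsilon,\delta\in(0,1/2)$. We write $\Phi$ for the standard normal distribution function and $z_u=\Phi^{-1}(1-u)$. Norms and inner products are those of $L^2(P)$.

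**The hardest perturbation.** Let $\mathcal H=\mathcal F_L-\frac12$, a symmetric convex set. If $h\in\mathcal H$ and $\Delta(h)>\epsilon$, a successful auditor must distinguish the worlds $\frac12+h$ and $\frac12-h$. The least norm of such a perturbation is
$$\omega=\inf\{\|h\|:h\in\mathcal H,\ \Delta(h)>\epsilon\}.\tag{1}$$
This is the inverse form of Donoho's modulus.

**The audit frontier.** When $\Omega=[0,\infty)$, put $\ell=1/(2L)$ and
$$\psi_u(s)=\min\{\tfrac12,L(s-u)_+\},\qquad G(u)=\mathbb E_Q\psi_u,\qquad \bar P(u)=P(S>u).$$
If $f$ were known exactly on $[0,u]$, the worst-case error in extrapolating $\mathbb E_Qf$ would be $G(u)$. The frontier $x$ solves $G(x)=\epsilon$. Equivalently, $x$ is the upper $2\epsilon$-quantile of $S-\ell V$, where $S\sim Q$ and $V$ is an independent uniform variable on $[0,1]$. It is unique when $Q$ has a log-concave density.

## 4 The Exact Access Barrier

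### 4.1 Log-Concave Scores

How many archived episodes must lie beyond the frontier? Call $P$ *regular* if it has density $p=e^{-U}$ on $[0,\infty)$, where $U$ is finite, continuous, convex, and eventually $C^2$, and
$$U'(s)\to\infty,\qquad U''(s)/U'(s)^2\to0\qquad(s\to\infty).$$
The last requirement is a von Mises condition from extreme-value theory. Every exponential-power law with $\alpha>1$ is regular.

**Theorem 1 (Exact passive access law).** *Fix a regular $P$ and fix $L,\epsilon,\delta$. Along any sequence of laws $Q$ with log-concave densities on $[0,\infty)$ and frontiers $x\to\infty$:*

*(a) (Noiseless labels)*
$$n^*_{\mathsf N}\sim\frac{\log(1/(2\delta))}{\bar P(x)} .$$

*(b) (Bernoulli labels)*
$$n^*_{\mathsf B}\sim\frac{z_\delta^2\,U'(x)^2}{8L^2\,\bar P(x)} .$$

The optimized law enters only through the number $x$. The theorem covers the tilts $dQ_t\propto e^{ts}dP$ as $t\to\infty$. It also covers best-of-$N$ selection as $N\to\infty$, since the density $Np(1-\bar P)^{N-1}$ is log-concave.

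**Corollary 1 (Exponential-power tilts).** *Let $p(s)\propto e^{-s^\alpha/\alpha}$ with $\alpha>1$, let $Q=Q_t$, and put $d=D(Q_t\|P)$. As $t\to\infty$, Theorem 1 holds with $t$ in place of $U'(x)$. In either experiment,*
$$\log n^*=d+\begin{cases}
z_{2\epsilon}\sqrt{\alpha d/(\alpha-1)}+o(\sqrt d),&1<\alpha<2,\\[2pt]
u_*\sqrt{2d}+o(\sqrt d),&\alpha=2,\\[2pt]
-(\epsilon/L)(\alpha d)^{1-1/\alpha}+o(d^{1-1/\alpha}),&\alpha>2,
\end{cases}$$
*where $u_*$ solves $\mathbb E\,\psi_{u_*}(Z)=\epsilon$ for $Z\sim N(0,1)$.*

For $\alpha<2$ the tilted law spreads out, and $L$ is absent from the second term. For $\alpha>2$ it contracts, and extrapolation saves more than any multiple of $\sqrt d$ nats. Anonymous (2026) measure difficulty by the region above the median of $Q_t$, whose baseline mass is $e^{-d+o(\sqrt d)}$. When $\alpha>2$, an archive of minimax size misses that region entirely with probability tending to one.

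### 4.2 Arbitrary Shifts

What survives when the optimized law has no special shape? Write $A^u=\{s:\operatorname{dist}(s,A)<u\}$ and
$$\gamma_u(r)=\sup\{P(A)/P(A^u):\ A\text{ Borel},\ 0<P(A)\le r\},$$
with $\sup\varnothing=0$. Call $P$ *expanding* if $\gamma_u(r)\to0$ as $r\downarrow0$ for every $u>0$. This condition concerns the baseline alone.

**Theorem 2 (Access law for arbitrary shifts).**

*(a) (Sufficiency) Let $P$ be expanding and fix $L,\epsilon,\delta$. Along any sequence of laws $Q$ with $0<\omega\to0$,*
$$n^*_{\mathsf B}\sim\frac{z_\delta^2}{4\omega^2}.\tag{2}$$
*The upper bound is attained by a linear estimator that is valid for all $[0,1]$-valued labels with conditional mean in $\mathcal F_L$.*

*(b) (Necessity) If $P$ is not expanding, then for every $L$ there are $\epsilon,\delta$ and a sequence of laws $Q\ll P$ with $0<\omega\to0$ along which (2) fails.*

*(c) (Dimension-free error) Suppose that $P$ is a law on a Euclidean space and $\operatorname{Ent}_P(g^2)\le2c_{\rm LS}\mathbb E_P|\nabla g|^2$ for all bounded Lipschitz $g$. Then, for every $Q$ with $\omega>0$ sufficiently small,*
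$$n^*_{\mathsf B}=\frac{z_\delta^2}{4\omega^2}\Big(1+O\big((\log(1/\omega))^{-1/2}\big)\Big).$$
*The threshold on $\omega$ and the implied constant depend only on $\epsilon$, $\delta$, and $c_{\rm LS}L^2$.*

Here $\operatorname{Ent}_P(g)=\mathbb E_P[g\log(g/\mathbb E_Pg)]$. The standard Gaussian has $c_{\rm LS}=1$ in every dimension (Gross, 1975).

Parts (a) and (c) come from a finite-sample estimate that needs no geometric assumption. If $0<\omega<\infty$, Lemma B.1 supplies $h\in\mathcal H$ with $\|h\|=\omega$ and $\Delta(h)=\epsilon$, together with a Lagrange multiplier $\lambda>0$. Set
$$\rho=\frac{\mathbb E_P|h|^3}{\mathbb E_Ph^2},\qquad T=\frac\lambda n\sum_{i=1}^nh(S_i)\big(Y_i-\tfrac12\big).\tag{3}$$

**Theorem 3 (Finite-sample failure probability).** *Let $P,Q$ be any laws with $0<\omega<\infty$. For $n\ge1$, let $e_n$ be the minimax failure probability at error $\epsilon$ with Bernoulli labels, and put $y=2\omega\sqrt n$. For a universal constant $C$,*
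$$|e_n-\Phi(-y)|\le C\epsilon^{-1}\rho\,(y^2+y^{-4}).$$
*The estimator $T$ attains the upper bound for all $[0,1]$-valued labels with conditional mean in $\mathcal F_L$.*

### 4.3 Prompt Mixtures

Which prompt determines the cost? Take finitely many prompts, with fixed probabilities $\pi_i>0$ under both policies. Prompt $i$ has an exponential-power baseline with fixed exponent $\alpha_i>1$ and is positively tilted to KL $d_i$. On each prompt the target is a separate member of $\mathcal F_L$.

**Corollary 2 (Quantile law).** *Suppose that $d_1\ge d_2\ge\cdots$, that $\min_id_i\to\infty$, and that $\sum_{i<j}\pi_i<2\epsilon<\sum_{i\le j}\pi_i$. Then, in either experiment,*
$$\log n^*=d_j+o(d_j).$$

The auditor can forgo the hardest prompts as long as their total probability stays below $2\epsilon$. The next prompt sets the archive size.

## 5 Discussion and Limitations

**Practical implications.** In the setting of Theorem 1, the relevant overlap diagnostic is the expected number of archived episodes beyond $x$. Noiseless labels require $\log(1/(2\delta))$ of them. Bernoulli labels require a number growing like $U'(x)^2/L^2$. Thus the no-hit argument, applied at the right threshold, is asymptotically exact without noise and loses a diverging factor with noise.

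**Limitations.** We assume that $P$, $Q$, and $L$ are known and that the score-conditional curve is policy-invariant. For a trained policy, invariance is an assumption on what $S$ records. The exact noiseless constant is proved only in the setting of Theorem 1, and Corollary 2 gives only the leading exponent. The relative error bound in Theorem 2(c) decays slowly in the archive size. We do not address active auditors or label-free monitors.

## A Technical Appendix Overview

**Proof roadmap.** Appendix B proves Theorems 3 and 2. The key point is that expansion forces a Lipschitz function of small norm to draw nearly all of that norm from places where the function is small, so that $\rho\to0$. Appendix C proves Theorem 1 by showing that only a window of width $1/U'(x)$ around the frontier matters. Appendix D proves the corollaries.

**Cited tools.** We use three facts.

*No-hit bound* (Anonymous, 2026, Theorem 1(a)). If $h\in\mathcal H$ vanishes off $A$ and $\Delta(h)>\epsilon$, then in either experiment a successful archive size satisfies
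$$(1-P(A))^n\le2\delta.\tag{4}$$
Indeed, when no score falls in $A$, the worlds $\frac12\pm h$ generate the same data, and no answer is correct in both.

*Nonuniform Berry–Esseen bound* (Nagaev, 1965). For iid $X_i$ with variance $\sigma^2>0$ and third absolute central moment $\beta$, and for all real $u$,
$$\Big|\mathbb P\Big(\sum_{i\le n}(X_i-\mathbb EX_i)\le u\sigma\sqrt n\Big)-\Phi(u)\Big|\le\frac{C\beta}{\sigma^3\sqrt n\,(1+|u|^3)},\tag{5}$$
where $C$ is universal.

*Log-concavity* (Prékopa, 1973). A convolution of log-concave densities is log-concave. The distribution and survival functions of a log-concave density are log-concave.

## B Complete Proofs: Arbitrary Shifts

### B.1 The extremal perturbation

**Lemma B.1 (Duality and bias margin).** *If $0<\omega<\infty$, there are $h\in\mathcal H$ and $\lambda>0$ such that $\|h\|=\omega$, $\Delta(h)=\epsilon$, and, with $b=\lambda\omega^2$,*
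$$|\Delta(g)-\lambda\langle h,g\rangle|\le\epsilon-b\qquad\text{for all }g\in\mathcal H.\tag{6}$$
*Moreover, $\omega\le\rho\le\frac12$ and $b\le2\rho$.*

*Proof.* By separability and equicontinuity, a minimizing sequence in (1) has a pointwise convergent subsequence. Its limit $h\in\mathcal H$ has $\|h\|=\omega$ and $\Delta(h)\ge\epsilon$, by bounded convergence. No $g\in\mathcal H$ has both $\|g\|\le\omega$ and $\Delta(g)>\epsilon$, since shrinking $g$ slightly would contradict (1). Hence $\Delta(h)=\epsilon$.

The function $\Gamma(r)=\sup\{\Delta(g):g\in\mathcal H,\ \|g\|^2\le r\}$ is finite, concave, and nondecreasing, with $\Gamma(\omega^2)=\epsilon$. Let $\lambda/2$ be a supergradient at $\omega^2>0$. It is positive because $\Gamma$ exceeds $\epsilon$ at some larger argument. Thus
$$\Delta(g)\le\epsilon+\tfrac\lambda2(\|g\|^2-\omega^2)\qquad(g\in\mathcal H).$$
Apply this to $h+\eta(g-h)$, subtract $\epsilon$, divide by $\eta$, and let $\eta\downarrow0$. The result is $\Delta(g)-\lambda\langle h,g\rangle\le\epsilon-b$. Symmetry of $\mathcal H$ gives (6).

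The bounds on $\rho$ follow from $\mathbb E_P|h|^3\ge\omega^3$ and $|h|\le\frac12$. Let $h_0$ be $h$ clipped to $[-\rho/2,\rho/2]$. Soft thresholding is a contraction fixing zero, so $h-h_0\in\mathcal H$. Taking $g=h-h_0$ in (6) gives
$$\lambda\langle h,h_0\rangle\le\Delta(h_0)\le\rho .$$
Since $(u-\rho/2)_+\le u^2/(2\rho)$, we have $hh_0\ge h^2-|h|^3/(2\rho)$. Therefore $\langle h,h_0\rangle\ge\omega^2/2$, and $b\le2\rho$. ∎

### B.2 Proof of Theorem 3

*Upper bound.* Let $f=\frac12+g$. Then $\mathbb ET=\lambda\langle h,g\rangle$, so by (6) the bias has magnitude at most $\epsilon-b$. Suppose that the bias is nonnegative; the other case is symmetric. Failure then implies
$$T-\mathbb ET>b\qquad\text{or}\qquad T-\mathbb ET<-\epsilon .$$

The variables $X_i=h(S_i)(Y_i-\frac12)$ have variance $\sigma^2\le\omega^2/4$ and third absolute central moment at most $8\mathbb E|X_i|^3\le\rho\omega^2$. If $\sigma=0$, neither event occurs. Otherwise the first event is $\sum_i(X_i-\mathbb EX_i)>n\omega^2$. Applying (5) with $u=\sqrt n\,\omega^2/\sigma\ge y$ bounds its probability by
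$$\Phi(-y)+\frac{C\rho}{n^2\omega^4}=\Phi(-y)+\frac{16C\rho}{y^4}.$$

The standard deviation of $T$ is at most $\lambda\omega/(2\sqrt n)=b/y\le2\rho/y$. By Markov's inequality, the second event has probability at most $2\rho/(\epsilon y)$. Since $y^{-1}\le y^2+y^{-4}$, the upper bound follows.

*Lower bound.* Because $y^2+y^{-4}\ge1$, we may assume that $\rho$ is below a small universal constant. Let $\mathbb P_\pm$ be the archive laws in the worlds $\frac12\pm h$.

Choose $g\in\mathcal H$ with $\Delta(g)>\epsilon$. For $0<\eta<1$, the worlds $\frac12\pm((1-\eta)h+\eta g)$ have disjoint success events. Their archive laws are within $n\eta$ of $\mathbb P_\pm$ in total variation. Letting $\eta\downarrow0$ in the two-point testing bound gives
$$e_n\ge\tfrac12\int\min(d\mathbb P_+,d\mathbb P_-).$$

Put $\xi_i=2h(S_i)(2Y_i-1)$. Relative to the law $\mathbb P_0$ with fair labels, $\mathbb P_\pm$ has density $\prod_i(1\pm\xi_i)$. Flipping all labels exchanges the two laws, so
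$$e_n\ge\mathbb P_+\Big(\prod_i(1+\xi_i)<\prod_i(1-\xi_i)\Big).$$
Define $\zeta_i=\operatorname{artanh}\xi_i$ if $|\xi_i|\le\frac12$, and $\zeta_i=0$ otherwise. The probability that some $|\xi_i|$ exceeds $\frac12$ is at most $64n\mathbb E_P|h|^3=16\rho y^2$. Hence
$$e_n\ge\mathbb P_+\Big(\sum_i\zeta_i<0\Big)-16\rho y^2 .$$

Under $\mathbb P_0$, $\xi$ is symmetric, with $\mathbb E_0\xi^2=4\omega^2$ and $\mathbb E_0|\xi|^3=8\rho\omega^2$. The variable $\zeta$ is an odd function of $\xi$, with $|\zeta|\le2|\xi|$ and $|\zeta-\xi|\le2\xi^2$. Consequently,
$$\mathbb E_+\zeta=\mathbb E_0[\xi\zeta]=4\omega^2(1+O(\rho)),\qquad
\mathbb E_+\zeta^2=\mathbb E_0\zeta^2=4\omega^2(1+O(\rho)),$$
and $\mathbb E_+|\zeta|^3=O(\rho\omega^2)$. Since $\omega\le\rho$, the variance is also $4\omega^2(1+O(\rho))$. Now (5) yields
$$\mathbb P_+\Big(\sum_i\zeta_i<0\Big)\ge\Phi\big(-y(1+O(\rho))\big)-O(\rho/y)\ge\Phi(-y)-O(\rho+\rho/y).$$
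All implied constants are universal, which completes the proof. ∎

### B.3 Proof of Theorem 2

The error $e_n$ is nonincreasing in $n$, and $\Phi(-y)$ has nonzero derivative at $y=z_\delta$. Apply Theorem 3 at $y=z_\delta\pm C'\rho$ for a large $C'=C'(\epsilon,\delta)$. Rounding $n$ changes $y$ by $O(\omega^2)=O(\rho^2)$. For $\rho$ below a threshold depending on $\epsilon$ and $\delta$, we obtain
$$n^*_{\mathsf B}=\frac{z_\delta^2}{4\omega^2}\big(1+O_{\epsilon,\delta}(\rho)\big),\tag{7}$$
with the upper bound attained by $T$.

*Part (a).* Fix $\eta>0$ and let $A=\{|h|\ge2\eta\}$. On $A^{\eta/L}$ we have $|h|>\eta$, so $P(A)\le P(A^{\eta/L})\le\omega^2/\eta^2$. It follows that $P(A)\le\gamma_{\eta/L}(\omega^2/\eta^2)\,\omega^2/\eta^2$. Since $\mathbb E_P|h|^3\le2\eta\omega^2+P(A)/8$,
$$\rho\le2\eta+\frac{\gamma_{\eta/L}(\omega^2/\eta^2)}{8\eta^2}.$$
Let $\omega\to0$ and then $\eta\downarrow0$. This shows that $\rho\to0$, and (7) applies.

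*Part (b).* There are $u,c>0$ and sets $A_j$ with $0<P(A_j)\to0$ and $P(A_j^u)\le P(A_j)/c$. Take
$$Q_j=P(\cdot\mid A_j),\qquad h_j=\min\{\tfrac12,L(u-\operatorname{dist}(\cdot,A_j))_+\},\qquad\epsilon=\tfrac12\min\{\tfrac12,Lu\}.$$
The function $h_j\in\mathcal H$ equals $2\epsilon$ on $A_j$ and vanishes off $A_j^u$. Hence $\Delta(h_j)>\epsilon$ eventually, and $\omega_j\to0$. Cauchy–Schwarz gives $\Delta(g)\le\|g\|/\sqrt{P(A_j)}$ for all $g$, so $\omega_j^2\ge\epsilon^2P(A_j)>0$. By (4),
$$\liminf_j\ \omega_j^2\,n^*_{\mathsf B}\ge c\epsilon^2\log\frac1{2\delta}.$$
As $\delta\uparrow\frac12$, the right side vanishes linearly in $\frac12-\delta$, whereas $z_\delta^2/4$ vanishes quadratically. Thus (2) fails for any fixed $\delta$ close enough to $\frac12$.

*Part (c).* Put $R=\mathbb E_Ph^4/\omega^2$. Cauchy–Schwarz gives $\rho^2\le R$. Under the law $\nu$ with density $h^4/\mathbb E_Ph^4$ relative to $P$, Jensen's inequality gives
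$$\mathbb E_\nu\log h^4\ge-2\log\mathbb E_\nu h^{-2}=2\log R .$$
Therefore $\operatorname{Ent}_P(h^4)\ge R\omega^2\log(R/\omega^2)$. The logarithmic Sobolev inequality for $g=h^2$ bounds this entropy by $8c_{\rm LS}L^2\omega^2$. Separating the cases $R\le\omega$ and $R>\omega$ gives
$$\rho^2\le R\le\max\Big\{\omega,\ \frac{8c_{\rm LS}L^2}{\log(1/\omega)}\Big\}.$$
Substitute into (7). ∎

## C Complete Proofs: Log-Concave Scores

In this appendix $\tau=U'(x)$, $\bar P=\bar P(x)$, and $q$ is the density of $Q$. Limits are taken as $x\to\infty$. Constants may depend on $P,L,\epsilon$ and on fixed auxiliary parameters, but never on $Q$.

### C.1 Estimates near the frontier

**Lemma C.1 (Baseline tail).** *A regular $P$ is expanding. Moreover, $\bar P\sim p(x)/\tau$ and $x\tau\sqrt{\bar P}\to0$. For fixed real $v$ and $x_v=x+v/\tau$,*
$$\frac{p(x_v)}{p(x)}\to e^{-v},\qquad \bar P(x_v)\sim e^{-v}\bar P,\qquad
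\mathbb E_P(S-x_v)_+^2\sim\frac{2e^{-v}\bar P}{\tau^2},\qquad
\int_0^{x_v}\frac{ds}{p(s)}\sim\frac{e^v}{\tau^2\bar P}.$$

*Proof.* Since $(1/U')'\to0$, we have $U'(x_v)/\tau\to1$ locally uniformly in $v$. This gives the limit of the density ratio. Convexity bounds that ratio by $e^{-v}$, so dominated convergence gives the tail probabilities and the second moment. The identity $(e^U/U')'=e^U(1-U''/U'^2)$ and l'Hôpital's rule give the last integral.

Next, $(\log U')'=o(U')$, so $\log\tau=o(U(x))$. Also $\log x=o(U(x))$. Hence $x\tau\sqrt{\bar P}\to0$.

For expansion, fix $u>0$ and let $s=\inf A$. If $s$ exceeds a large constant $s_0$, then $P(A)\le p(s)/U'(s)$ and $P(A^u)\ge P((s-u,s))\ge up(s)$. The ratio is then at most $1/(uU'(s_0))$. If $s\le s_0$, then $P(A^u)\ge P([s,s+u))$ is bounded below by a positive constant depending on $s_0$ and $u$. Let $P(A)\to0$ and then $s_0\to\infty$. ∎

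Let $K=1-2G$ be the distribution function of $S-\ell V$. Its density $k(s)=Q([s,s+\ell])/\ell$ is continuous, log-concave, and at most $1/\ell$. Put
$$\kappa=\max k,\qquad a=\min\{2\epsilon,1-2\epsilon\},\qquad c_0=a\ell/4 .$$

**Lemma C.2 (Optimized mass).** *We have $k\ge a\kappa/2$ on $[x-2c_0,x+2c_0]$ and $q\le128\kappa/a^3$ on $[0,x+c_0]$. Also $\kappa\ge a/(x+\ell)$.*

*Proof.* By log-concavity, $k/K$ is nonincreasing and $k/(1-K)$ is nondecreasing where $0<K<1$. Comparison with a mode of $k$ gives $k\ge\kappa\min\{K,1-K\}$. Since $K(x)=1-2\epsilon$ and $K$ is $(1/\ell)$-Lipschitz, the first claim follows.

In particular, some $s_1\ge x+2c_0$ has $q(s_1)\ge a\kappa/2$. Let $s\le x+c_0$. We may assume that $q(s)\ge a\kappa/2$. The interval $[s,s+c_0/2]$ lies in the first half of $[s,s_1]$, so log-concavity gives $q\ge(q(s)a\kappa/2)^{1/2}$ on it. Its length is at most $\ell$, so
$$\frac{c_0}2\Big(\frac{q(s)a\kappa}2\Big)^{1/2}\le\ell k(s)\le\ell\kappa .$$
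This rearranges to the second claim. Finally, $a\le K(x)-K(-\ell)\le\kappa(x+\ell)$. ∎

Since $G'=-k/2$ and $\tau\to\infty$, the two lemmas show that, for fixed $v>0$ and large $x$,
$$G(x_{-v})\ge\epsilon+\frac{av\kappa}{4\tau},\qquad G(x_v)\le\epsilon-\frac{av\kappa}{4\tau},\qquad\sqrt{\bar P}=o(\kappa/\tau).\tag{8}$$
The ramp $\psi_{x_{-v}}$ belongs to $\mathcal H$ and has baseline mean $O(\bar P)=o(\kappa/\tau)$. Therefore
$$\Delta(\psi_{x_{-v}})>\epsilon\quad\text{for all large }x.\tag{9}$$

### C.2 Proof of Theorem 1(a)

*Lower bound.* Apply (4) to the ramp in (9). It is nonzero on a set of baseline mass $(1+o(1))e^v\bar P$. Hence $\liminf\bar P\,n^*_{\mathsf N}\ge e^{-v}\log(1/(2\delta))$. Let $v\downarrow0$.

*Upper bound.* Fix $B>\log(1/(2\delta))$ and take $n=\lceil B/\bar P\rceil$. Let $M=\max_iS_i$ and $D(s)=\min_i|s-S_i|$. By Lemma C.1, for every real $v$,
$$\mathbb P(M\le x_v)\to\exp(-Be^{-v}).\tag{10}$$

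We start from the midpoint rule of optimal recovery (Micchelli & Rivlin, 1977). Let $\hat f(s)$ be the midpoint of
$$[0,1]\cap\bigcap_i\big[Y_i-L|s-S_i|,\ Y_i+L|s-S_i|\big].$$
This interval contains $f(s)$, so $|\hat f(s)-f(s)|\le L\min\{\ell,D(s)\}$. For $s\ge M$ the bound equals $\psi_M(s)$. With $\bar Y$ the mean label, the estimator $T_0=\mathbb E_Q\hat f-\bar Y$ therefore satisfies
$$|T_0-\Delta(f)|\le G(M)+R,\qquad R=L\int_0^M\min\{\ell,D\}\,dQ+|\bar Y-\mathbb E_Pf| .\tag{11}$$

We claim that $R\tau/\kappa\to0$ in probability, uniformly in $f$. There is $c>0$ such that
$$P([s-u,s+u])\ge cu\,p(s)\qquad(s\ge0,\ 0<u\le\ell).$$
For large $s$ this follows from the monotonicity of $p$ on $[s-u,s]$. For bounded $s$ it follows from continuity and positivity of $p$. Consequently,
$$\mathbb E\min\{\ell,D(s)\}\le\int_0^\ell e^{-ncu\,p(s)}du\le\frac1{cnp(s)} .$$
For any fixed $w$, Lemmas C.1 and C.2 give
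$$\mathbb E\int_0^{x_w}\min\{\ell,D\}\,dQ=O\Big(\frac{\kappa}{n\tau^2\bar P}\Big)=O(\kappa/\tau^2).$$
By (10), the limiting probability of $M>x_w$ is arbitrarily small for large $w$. Also $\mathbb E|\bar Y-\mathbb E_Pf|\le n^{-1/2}=o(\kappa/\tau)$ by (8). Markov's inequality proves the claim.

Choose $v>0$ with $\frac12\exp(-Be^{-v})<\delta$. Let $\chi$ be an independent fair sign, and output
$$T_0+\tfrac\epsilon2\,\chi\,\mathbf 1\{M\le x_v\}.$$
By (8), (11), and the claim, the probability that $M>x_v$ and the output fails is $o(1)$.

To handle $M\le x_v$, note that $M-x\to0$ in probability, that $G$ is $L$-Lipschitz, and that $\kappa/\tau\to0$. Thus (11) gives $|T_0-\Delta(f)|\le3\epsilon/2$ with probability $1-o(1)$. Whenever this holds, at least one of $T_0\pm\epsilon/2$ is within $\epsilon$ of $\Delta(f)$. The total failure probability is therefore at most $\frac12\exp(-Be^{-v})+o(1)$, uniformly in $f$. This is eventually below $\delta$. Let $B\downarrow\log(1/(2\delta))$. ∎

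### C.3 Proof of Theorem 1(b)

By Lemma C.1 and Theorem 2(a), it suffices to prove
$$\omega^2\sim2L^2\bar P/\tau^2 .\tag{12}$$

*Upper bound on $\omega$.* By (9) and Lemma C.1,
$$\omega^2\le L^2\,\mathbb E_P(S-x_{-v})_+^2\sim2e^vL^2\bar P/\tau^2$$
for every fixed $v>0$. Let $v\downarrow0$.

*Lower bound on $\omega$.* Along the sequence, take any $h\in\mathcal H$ with $\Delta(h)>\epsilon$ and $\|h\|^2\le3L^2\bar P/\tau^2$. We show that, for each fixed $v>0$,
$$\liminf\ \tau h(x_v)/L\ge v.\tag{13}$$
Otherwise $h(x_v)\le Lv'/\tau$ along a subsequence, for some $0\le v'<v$. The Lipschitz and range constraints then give $h\le\psi_{x_{v-v'}}$ on $[x_v,\infty)$. On the remaining interval, Lemmas C.1 and C.2 and Cauchy–Schwarz give
$$\int_0^{x_v}|h|\,dQ\le\frac{128\kappa}{a^3}\,\|h\|\Big(\int_0^{x_v}\frac{ds}{p(s)}\Big)^{1/2}=O(\kappa/\tau^2).$$
Also $|\mathbb E_Ph|\le\|h\|=o(\kappa/\tau)$. By (8),
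$$\Delta(h)\le G(x_{v-v'})+o(\kappa/\tau)<\epsilon$$
eventually, a contradiction. This proves (13).

Substituting $s=x_v$ and applying Fatou's lemma,
$$\liminf\frac{\tau^3\|h\|^2}{L^2p(x)}\ge\liminf\int_0^\infty\Big(\frac{\tau h(x_v)}L\Big)^2\frac{p(x_v)}{p(x)}\,dv\ge\int_0^\infty v^2e^{-v}dv=2 .$$
Since $p(x)\sim\tau\bar P$, choosing $h$ with $\|h\|^2=\omega^2+o(\bar P/\tau^2)$ proves (12). ∎

## D Complete Proofs: Tilts and Prompt Mixtures

### D.1 Proof of Corollary 1

Put $s_t=t^{1/(\alpha-1)}$ and $w=((\alpha-1)s_t^{\alpha-2})^{-1/2}$, so that $U'(s_t)=t$ and $U''(s_t)=w^{-2}$. Under $Q_t$, the variable $(S-s_t)/w$ has density proportional to $e^{-\varphi_t}$ on $[-s_t/w,\infty)$, where
$$\varphi_t(u)=U(s_t+wu)-U(s_t)-twu .$$
Since $w/s_t\to0$, we have $\varphi_t(u)\to u^2/2$ locally uniformly. Convexity then gives $\varphi_t(u)\ge(|u|-1)/4$ for large $t$. By dominated convergence, $(S-s_t)/w$ converges in law to $N(0,1)$, the mean $\mu=\mathbb E_{Q_t}S$ equals $s_t+o(w)$, and
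$$\log\mathbb E_Pe^{tS}=ts_t-U(s_t)+\log(\sqrt{2\pi}\,w)+o(1).$$
Also $U(\mu)=U(s_t)+t(\mu-s_t)+o(1)$. Hence
$$d=t\mu-\log\mathbb E_Pe^{tS}=U(\mu)-\log(\sqrt{2\pi}\,w)+o(1).$$
In particular, $t\sim(\alpha d)^{1-1/\alpha}$ and $tw\sim\sqrt{\alpha d/(\alpha-1)}$.

Recall that $x$ is the upper $2\epsilon$-quantile of $S-\ell V$. There are three cases.

- If $\alpha<2$, then $w\to\infty$ and $x-\mu=w(z_{2\epsilon}+o(1))$.
- If $\alpha=2$, then $w=1$ and $x-\mu\to u_*$.
- If $\alpha>2$, then $w\to0$ and $x-\mu\to-2\epsilon\ell=-\epsilon/L$.

In each case $x/s_t\to1$, so $U'\sim t$ uniformly between $\mu$ and $x$. Theorem 1 and $\bar P\sim p(x)/\tau$ now give, in either experiment,
$$\log n^*=U(x)+O(\log d)=d+(1+o(1))\,t(x-\mu)+O(\log d).$$
Substituting the three cases proves the corollary. The median of $Q_t$ is $\mu+o(w)$, so the same calculation gives the baseline mass $e^{-d+o(\sqrt d)}$ quoted in §4.1. ∎

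### D.2 Proof of Corollary 2

Give the prompt–score space the distance $\min\{|s-s'|,1/L\}$ within a prompt and $1/L$ across prompts. Its class $\mathcal F_L$ is exactly the stated target class. For $u\le1/L$, neighborhoods are formed prompt by prompt. Since there are finitely many prompts, Lemma C.1 shows that the joint baseline is expanding.

By (12) and Appendix D.1, at any fixed accuracy in $(0,\frac12)$, both the frontier tail mass and the squared modulus of prompt $i$ equal $e^{-d_i+o(d_i)}$.

*Lower bound.* Choose $\epsilon'<\frac12$ with $\epsilon'\sum_{i\le j}\pi_i>\epsilon$. On each prompt $i\le j$, let $h$ be the ramp at that prompt's frontier for accuracy $\epsilon'$. Set $h=0$ on the other prompts. Then $\Delta(h)>\epsilon$ eventually, and $P(h\ne0)\le e^{-d_j+o(d_j)}$. Inequality (4) gives $\log n^*\ge d_j-o(d_j)$. This construction also shows that $\omega\to0$.

*Upper bound.* Put $2\eta=\epsilon-\frac12\sum_{i<j}\pi_i>0$. Take any sequence $h\in\mathcal H$ with $\Delta(h)>\epsilon$ and $\|h\|\to0$. Its baseline mean on each prompt tends to zero. The prompts $i<j$ therefore contribute at most $\frac12\sum_{i<j}\pi_i+o(1)$ to $\Delta(h)$. Eventually, some prompt $i\ge j$ must have conditional shift greater than $\eta$. For that prompt,
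$$\|h\|^2\ge\pi_i\,e^{-d_i-o(d_i)}\ge e^{-d_j-o(d_j)} .$$
Hence $\omega^2\ge e^{-d_j-o(d_j)}$. The upper bound in Theorem 2(a) applies to both experiments and gives $\log n^*\le d_j+o(d_j)$. ∎
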